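# TOO FAR OUT OF CONTROL: A SHARP LIPSCHITZ TRANSITION IN TWO-REGIME CAUSAL DISCOVERY WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel Residual Displacement (KRD) orients a causal pair from a reference regime and one mean-shifted regime. Its guarantee for linear Gaussian systems improves as the shift grows. We show that for nonlinear mechanisms a large shift can instead make the problem exponentially hard, for every method. We study additive noise models with Gaussian cause and noise, a fixed signal-to-noise ratio, a linear-kernel KRD margin bounded below, and a shift of at most Δ standard deviations. The mechanism is λ-Lipschitz in standardized units. As Δ → ∞, the minimax sample size per regime is bounded for λ < 1, of order Δ²/log Δ for λ = 1, and of order Δ³exp(κ²Δ²/8) for λ > 1, with κ explicit. In the last two cases we determine the leading constant exactly and attain it with explicit rules that use the parameters of the class. The hard examples are strictly increasing, and their KRD margin grows linearly in Δ. Hence the regression-error term in the KRD guarantee cannot be removed by any change of method.

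## 1 INTRODUCTION

Does a stronger perturbation make it easier to tell cause from effect? Anonymous (2027) study a pair of variables observed in an in-control (IC) regime and in an out-of-control (OOC) regime, where one noise term has been shifted. Their KRD rule looks for the direction that leaves one residual unchanged. It succeeds when the score of the wrong direction, which we call the *margin*, exceeds a sampling error plus a regression error. For linear Gaussian systems, their sufficient condition asks that the shift exceed a threshold.

One might hope to extend this conclusion to nonlinear mechanisms by using a better regression method, or by avoiding regression altogether. A large shift, however, also separates the two samples. The mechanism is then unobserved in the gap between them, and all the evidence about direction can lie in that gap. Whether this happens depends on how steep the mechanism is allowed to be.

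We make three contributions, all for Gaussian cause and noise and Lipschitz mechanisms. First, when the standardized slope may exceed one, we construct oppositely directed models whose margins diverge but which remain indistinguishable from exponentially many observations. Second, for a fixed signal-to-noise ratio and a margin bounded below, we prove that slope one is the exact transition point. At and above it, we find the large-shift minimax sample size up to a factor 1 + o(1). Third, above the transition, we determine how additional IC observations can substitute for OOC observations.

## 2 RELATED WORKS

**Single-context methods** can orient nonlinear additive noise models from one distribution. Hoyer et al. (2008) derive the differential constraint that a reversible model must satisfy, and Kpotufe et al. (2014) prove consistency of entropy-based rules. Our screening step uses a finite-difference form of the constraint of Hoyer et al., applied far into the tails.

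**Cross-context methods** use invariant conditionals (Peters et al., 2016) or sparse mechanism changes (Perry et al., 2022). Montagna & Locatello (2026) prove population identifiability of invertible nonlinear models from two auxiliary environments. The closest work is Anonymous (2027), whose model and margin we adopt. It gives sufficient conditions but no lower bound. Comparing how strongly an external variable moves each standardized coordinate is the idea behind the Steiger test (Hemani et al., 2017). Our rules for λ ≤ 1 end with this comparison.

**Lower bounds** are known for linear invariant prediction (Goddard et al., 2022), discrete pairs under interventions (Acharya et al., 2023), and covariance-based discovery (Rathod et al., 2026). Conditional independence and conditional two-sample tests have no power without restrictions on the model (Shah & Peters, 2020; Lee et al., 2024). We know of no earlier result that determines the cost of a large shift for causal orientation. Matching a linear statistic to a least favorable function is a classical idea (Donoho, 1994), applied to Lipschitz regression with limited overlap by Armstrong & Kolesár (2021). Our hypotheses are not convex, and screening is what makes that idea applicable.

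## 3 PROBLEM FORMULATION

Fix a signal-to-noise ratio $t>0$ and put $\rho=t/\sqrt{1+t^2}$ and $\sigma=\sqrt{1-\rho^2}$. A model with direction $X\to Y$ has IC distribution

$$X=\mu_X+s_XZ,\qquad Y=\mu_Y+s_Y\{f(Z)+\sigma\xi\}.$$

The locations, the positive scales and $f$ are unknown. Exchanging the variables gives the models with direction $Y\to X$. Subscripts $e=0,1$ denote IC and OOC.

**Assumption 1 (Noise and mechanism).** *The variables $Z,\xi$ are independent standard normals. The function $f$ is $\lambda$-Lipschitz, with $\mathbb Ef(Z)=0$ and $\operatorname{Var}f(Z)=\rho^2$.*

Thus $s_X,s_Y$ are the IC standard deviations. A linear mechanism has slope $\pm\rho$, and we take $\lambda\ge\rho$.

**Assumption 2 (OOC perturbation).** *In the OOC regime, either $Z$ becomes $Z+\delta$ (cause shift) or $\xi$ becomes $\xi+\delta$ (effect shift), where $|\delta|\le\Delta$.*

Define the standardized mean displacements and the reverse regression by

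$$A=\frac{|\mathbb E_1X-\mathbb E_0X|}{s_X},\qquad B=\frac{|\mathbb E_1Y-\mathbb E_0Y|}{s_Y},\qquad g(Y)=\mathbb E_0[X\mid Y].$$

**Assumption 3 (Margin).** *For a fixed $\tau>0$, the linear-kernel KRD score of the wrong direction satisfies*

$$\tau_{\rm rev}:=\min\left\{B,\ \frac{|\mathbb E_1[X-g(Y)]|}{\operatorname{sd}_0(X-g(Y))}\right\}\ge\tau .$$

Let $\mathcal M_\Delta$ contain all such models, in both directions. A possibly randomized rule sees independent samples of sizes $n_0,n_1$ and may use $t,\lambda,\tau,\Delta$. The minimax error and minimax sample size are

$$R_\Delta(n_0,n_1)=\inf_{\text{rules}}\ \sup_{\mathcal M_\Delta}\mathbb P(\text{wrong direction}),\qquad n^*_\gamma(\Delta)=\min\{n:R_\Delta(n,n)\le\gamma\}.$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and set $b_e=\sqrt{2\log n_e}$ and $\ell_e=\lceil\log n_e\rceil$. For $\lambda>1$, let

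$$\alpha=\lambda-\rho,\qquad \kappa=\frac{\lambda-1}{\lambda-\rho}\in(0,1).$$

## 4 METHOD

### 4.1 Large Margins and Indistinguishable Samples

At the population level, a cause shift always displaces the reverse residual in proportion to its size.

**Lemma 1 (Reverse residual displacement).** *Under Assumptions 1–2 with a cause shift,*

$$\tau_{\rm rev}\ge\min\left\{B,\ \frac{\sigma^2|\delta|}{2(\lambda^2+\sigma^2)}\right\}.$$

For a nonconstant Lipschitz function $F$, let $M_F$ be the model

$$X=Z+e\Delta,\qquad Y=F(X)+\sigma s\xi,\qquad s=\operatorname{sd}(F(Z))/\rho .$$

It satisfies Assumptions 1–2 whenever $\operatorname{Lip}(F)\le\lambda s$. Let $M_F'$ be its mirror image, with $X$ and $Y$ exchanged.

**Lemma 2 (A mirror pair).** *Let $\lambda>1$ and $n_0\ge n_1$. For $a_0,a_1>0$ with $a_0+a_1=\kappa\Delta$, set*

$$F(x)=\rho x+H(x),\qquad H(x)=\alpha\big(\min\{x,\Delta-a_1\}-a_0\big)_+ . \tag{1}$$

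*For large $\Delta$, both $M_F$ and $M_F'$ lie in $\mathcal M_\Delta$ and have margin at least $c\Delta$, where $c=c(t,\lambda)>0$. For every $\Delta$, the total variation distance between their sample distributions is at most*

$$2n_0\bar\Phi(a_0)+2n_1\bar\Phi(a_1)+(\lambda/\rho)^2\sqrt{n_0}\,\bar\Phi(a_0). \tag{2}$$

Under either model, the data look like two Gaussian clouds of correlation $\rho$, centered at $(0,0)$ and $(\Delta,\Delta)$. Joining the centers requires average slope one. This is the source of the transition.

### 4.2 Screening for Visible Nonlinearity

A matching upper bound must handle every Lipschitz mechanism. We first screen out those whose nonlinearity is visible.

Reserve $\lceil\sqrt{n_e}\rceil$ pilot observations in regime $e$. Use them to compute means $\hat\mu_{e,X},\hat\mu_{e,Y}$, standard deviations $\hat s_{e,X},\hat s_{e,Y}$, and plug-in displacements $\hat A,\hat B$. Transform the remaining observations to

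$$U=(X-\hat\mu_{e,X})/\hat s_{0,X},\qquad V=(Y-\hat\mu_{e,Y})/\hat s_{0,Y}.$$

Put $\tau_0=\tau/\max\{1,\lambda\}$. The *screen* runs the following steps and stops at its first answer.

1. If $\min\{\hat A,\hat B\}<\tau_0/2$, name the less displaced variable as the cause.
2. If a variable has $|\hat s_1/\hat s_0-1|>n_1^{-1/6}$, name it as the effect.
3. In each regime, write $\ell=\ell_e$, $h=\ell^{-30}$ and $d=\ell^{-10}$. Divide $[-\ell,\ell]^2$ into cells of side $h$. Let $J(u,v)$ count the points $(U,V)$ in the cell with lower-left corner $(u,v)$, and call the cell *full* if $J\ge K:=\ell/h^2$. Put $\Lambda(u,v)=\log\{J(u,v+1)/J(u,v)\}$. Answer $X\to Y$ if
$$|\Lambda(u+d,v)-2\Lambda(u,v)+\Lambda(u-d,v)|>\ell^2h$$
at some $(u,v)$ whose six cells are full. Run the same check with the variables exchanged.

For a cause shift, let $f_e(x)=f(x+e\delta)-\mathbb Ef(Z+e\delta)$. We call a cause-shift model *$\theta$-flat* if there are $\beta_0,\beta_1\in\{\pm\rho\}$ with

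$$|f_e(x)-\beta_ex|\le\ell_e^{-6}\qquad\text{for }|x|\le\theta b_e,\quad e=0,1.$$

**Lemma 3 (Screening).** *Fix $\theta\in(0,1)$ and let $n_0\ge n_1\to\infty$. With probability $1-o(1)$, uniformly in $\Delta$ and over $\mathcal M_\Delta$, the screen gives no wrong answer, and it stays silent only if the model is $\theta$-flat. Every $\theta$-flat model with direction $X\to Y$ satisfies*

$$B\le\lambda A-(\lambda-\rho)\min\{A,\theta(b_0+b_1)\}+2\ell_1^{-6}. \tag{3}$$

### 4.3 Minimax Sample Size

**Theorem 1 (Sharp Lipschitz transition).** *Consider the class defined by Assumptions 1–3. Fix $t,\lambda,\tau$ and $\gamma\in(0,1/2)$, and let $z_\gamma=\bar\Phi^{-1}(\gamma)$.*

*(i) If $\lambda<1$, then for every $\Delta$ and an absolute constant $C$,*

$$n_\gamma^*(\Delta)\le C\,\frac{1+\tau^{-2}}{(1-\lambda)^2}\log\frac2\gamma .$$

*If also $\lambda>\max\{\rho,\sigma\}$, then $\liminf_{\Delta\to\infty}n^*_\gamma(\Delta)\ge(1-2\gamma)^2\sigma^2\lambda^2/(1-\lambda)^2$.*

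*(ii) If $\lambda=1$, then as $\Delta\to\infty$,*

$$n_\gamma^*(\Delta)\sim z_\gamma^2\,\frac{1+\rho}{16(1-\rho)}\,\frac{\Delta^2}{\log\Delta}.$$

*(iii) If $\lambda>1$, then as $\Delta\to\infty$,*

$$n_\gamma^*(\Delta)\sim z_\gamma^2\,\frac{\sqrt{2\pi}\,(1-\rho^2)}{16(\lambda-\rho)^2}\,(\kappa\Delta)^3\exp\!\left(\frac{\kappa^2\Delta^2}{8}\right).$$

The lower bounds use strictly increasing mechanisms, cause shifts with $\delta=\Delta$, and margins of order $\Delta$. They therefore persist when the rule is told the size and type of the shift.

For $\lambda=1$, an asymptotically optimal rule runs the screen and then names the more displaced variable as the cause. For $\lambda>1$, the last step examines weighted residuals on the facing edges of the two clouds (Appendix A.3). That step uses only $O_P(\Delta^2)$ of the exponentially many observations.

**Computational complexity.** The screen has polylogarithmically many cells, so each rule takes $O(n_0+n_1)$ arithmetic operations. Its tuning is chosen for the asymptotic proofs and is not intended for practical sample sizes.

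### 4.4 Explicit Threshold for Unequal Samples

IC data are often more plentiful than OOC data. Above the transition, the relevant quantity is the sum of the radii $b_0,b_1$ of the two samples.

**Theorem 2 (IC–OOC tradeoff).** *Under Assumptions 1–3, fix $t,\tau$, $\lambda>1$ and $\epsilon>0$. Let $\Delta\to\infty$ and $n_0\ge n_1\to\infty$. Then*

$$R_\Delta(n_0,n_1)\to\begin{cases}1/2,&\text{if }\sqrt{2\log n_0}+\sqrt{2\log n_1}\le\kappa\Delta,\\[2pt]0,&\text{if }\sqrt{2\log n_0}+\sqrt{2\log n_1}\ge(1+\epsilon)\kappa\Delta.\end{cases}$$

We compare this with Theorem 2 of Anonymous (2027). That theorem concerns four IC-standardized coordinates: the two centered variables and the two IC regression residuals. Suppose they are $\sigma_0$-sub-Gaussian in both regimes. Suppose also that, with probability $1-\gamma/2$, their estimates have mean absolute error at most $\varepsilon_{\rm fit}$ in each sample. Then linear-kernel KRD errs with probability at most $\gamma$ if

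$$\tau_{\rm rev}>4\varepsilon_{\rm fit}+2\sigma_0\sqrt{2\log(16/\gamma)(n_0^{-1}+n_1^{-1})}. \tag{4}$$

**Corollary 1 (Limits on improving KRD).** *Fix $\lambda>1$ and $\gamma<1/2$, and let $n_0=n_1=n$ and $\Delta\to\infty$.*

*(a) Let $n=\lfloor\exp(\kappa^2\Delta^2/8)\rfloor$. One may take $\sigma_0=O(\Delta)$, so the last term of (4) tends to zero. Yet for any residual estimator, every $\varepsilon_{\rm fit}$ valid throughout $\mathcal M_\Delta$ is $\Omega(\Delta)$.*

*(b) Suppose $\lambda\rho>1$ and $\sqrt{2\log n}\le(\lambda\rho-1)\Delta/(2\alpha)$. The linear Gaussian model with cause shift $\Delta$ has a sample distribution within $o(1)$, in total variation, of that of an oppositely directed member of $\mathcal M_\Delta$.*

**Signal-to-noise ratio.** The critical slope exceeds the linear slope by the factor $1/\rho=\sqrt{1+t^{-2}}$. Exponential growth therefore begins once slopes 42% above the linear one are allowed at $t=1$, or 3.1% above it at $t=4$.

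## 5 NUMERICAL ILLUSTRATION

We report no simulations, but (2) can be evaluated directly. Take $t=1$, $\lambda=3$, $\Delta=10$ and $a_0=a_1\approx4.36$, so that $\bar\Phi(a_0)<6.6\times10^{-6}$. With 2,000 observations per regime, (2) is below $0.06$. Every rule then errs with probability at least $0.47$ on one of the two models. For shifts of at most four standard deviations, as in the simulations of Anonymous (2027), the exponential factor in Theorem 1 is below eight. The obstruction concerns severe departures from the reference regime.

## 6 CONCLUSION

For Gaussian additive noise models with a positive KRD margin, the worst-case cost of a large shift is bounded, nearly quadratic or exponential, according to whether the standardized slope bound is below, at or above one. A large population margin does not prevent this. The lower bounds extend to every larger model class. Matching upper bounds for non-Gaussian noise remain open.

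## A PROOFS OF THE MAIN RESULTS

Our rules are unaffected by locations and scales and treat the two variables symmetrically. In upper bounds we therefore assume $X\to Y$, $\mu_X=\mu_Y=0$ and $s_X=s_Y=1$. Implicit constants depend only on fixed parameters, and all error terms are uniform over models. Under a cause shift, $\tau\le B\le\lambda A$, so $A,B\ge\tau_0$.

For lower bounds we use Le Cam's inequality $R_\Delta\ge(1-\mathrm{TV})/2$, where TV is the distance between the sample distributions of any two oppositely directed members of the class.

### A.1 Proofs for Section 4.1

**Proof of Lemma 1.** The joint likelihood ratio is $dP_1/dP_0=\exp(\delta X-\delta^2/2)$. By Jensen's inequality, the likelihood ratio of the $Y$-marginals is at least $\exp(\delta g(Y)-\delta^2/2)$. Also, $g(Y)$ is $P_1$-integrable by Cauchy–Schwarz. Taking logarithms and expectations gives

$$\delta\,\mathbb E_1[X-g(Y)]\ge\delta^2/2-\mathrm{KL}(P_1^Y\|P_0^Y).$$

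We split the shift between the two noises, as in Feldman et al. (2018). For any real $a$, the pair $(Z+a,\ f(Z+\delta)+\sigma\xi)$ has second marginal $P_1^Y$. By the chain rule, its divergence from $P_0$ is at most $a^2/2+\lambda^2(\delta-a)^2/(2\sigma^2)$. Data processing and minimization over $a$ give

$$\mathrm{KL}(P_1^Y\|P_0^Y)\le\frac{\delta^2\lambda^2}{2(\lambda^2+\sigma^2)}.$$

The result follows because $\operatorname{sd}_0(X-g(Y))\le1$. □

**Proof of Lemma 2.** Since $\alpha(1-\kappa)=1-\rho$, we have $F(x)=\rho x$ for $x\le a_0$ and $F(x)=\Delta+\rho(x-\Delta)$ for $x\ge\Delta-a_1$. Gaussian integration by parts gives

$$\rho^2s^2=\rho^2+2\rho\,\mathbb EH'(Z)+\operatorname{Var}H(Z). \tag{5}$$

We have $0\le H'\le\alpha\mathbf 1_{[a_0,\infty)}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}H(Z)\le\mathbb EH'(Z)^2$. Hence

$$0\le s^2-1\le(\lambda/\rho)^2\bar\Phi(a_0).$$

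In particular $\operatorname{Lip}(F)=\lambda\le\lambda s$. Moreover $B\ge(\Delta-2\lambda)/s$, so Lemma 1 gives the margin.

Now replace $s$ by one in the noise term. This costs at most $(s^2-1)^2/4$ in divergence per observation, and so at most $\sqrt{n_0}(s^2-1)/2$ in total variation, by Pinsker's inequality.

Let $Q$ be the law of two Gaussian samples with unit variances, correlation $\rho$, and means $(0,0)$ and $(\Delta,\Delta)$. The modified sample coincides with a sample from $Q$ unless some IC point has $Z>a_0$ or some OOC point has $Z<-a_1$. So $M_F$ is within half of (2) of $Q$. The same holds for $M_F'$, because $Q$ is invariant under exchanging the variables. □

### A.2 Proofs for Section 4.2

**Proof of Lemma 3.** In both regimes, the variables have bounded fourth central moments and variances at least $\sigma^2$. By Chebyshev's inequality, with probability $1-o(1)$ all pilot means and standard deviations in regime $e$ have error at most $n_e^{-1/5}$. Call this the *pilot event*, and condition on a pilot in it.

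Under an effect shift, $\hat A=o(1)$ and $\hat B\ge\tau-o(1)$, so Step 1 answers correctly. Under a cause shift, Step 1 is silent. The variance of $X$ is unchanged, so Step 2 cannot answer wrongly. If Step 2 is silent, then

$$\operatorname{sd}f_1(Z)=\rho+O(n_1^{-1/6}). \tag{6}$$

*Cell counts.* Fix a regime and drop its subscript from $n,b,\ell$. Given the pilot, $Z=\zeta_1(U)$ and $f_e(Z)+\sigma\xi=\zeta_2(V)$ for affine maps $\zeta_1,\zeta_2$. Their coefficients are within $n^{-1/5}$ of those of the identity. The density $p$ of $(U,V)$ satisfies

$$\log p(u,v)=\text{const}-\frac{\zeta_1(u)^2}{2}-\frac{\{\zeta_2(v)-f_e(\zeta_1(u))\}^2}{2\sigma^2}.$$

Since $|f_e(x)|\le\lambda(1+|x|)$, this function is $O(\ell)$-Lipschitz on the square.

Let $\nu$ be the expected count of a cell. Chernoff's bound gives $|J-\nu|\le h\max\{\nu,K/2\}$ except with probability $2\exp(-\ell/6)$. There are $4\ell^{62}$ cells, so this holds for all of them with probability $1-o(1)$. On that event, cells with $\nu\ge2K$ are full, and full cells have $\nu\ge K/2$. Every full cell therefore satisfies

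$$\log J(u,v)=\text{const}+\log p(u,v)+O(\ell h).$$

*No wrong answer.* The only term of $\log p$ that involves both arguments is $\zeta_2(v)f_e(\zeta_1(u))/\sigma^2$, which is affine in $v$. A first difference in $u$ followed by a second difference in $v$ therefore annihilates $\log p$. The exchanged contrast is $O(\ell h)$, which is below the threshold $\ell^2h$.

*Silence implies flatness.* Fix $\theta'\in(\theta,1)$. For each $u\in d\mathbb Z$ with $|u|\le\theta'b$, choose a grid value $v$ with $|\zeta_2(v)-f_e(\zeta_1(u))|\le1$. The six corresponding cells lie in the square. Their expected counts are at least $n^{1-\theta'^2-o(1)}$, so they are full.

If Step 3 is silent, the second differences of $f_e\circ\zeta_1$ with step $d$ are thus $O(\ell^2h)$ at all these points. Sum twice over $O(b/d)$ points, and use the Lipschitz bound between them. For some bounded $a,\beta$, this gives

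$$|f_e(x)-a-\beta x|=O(\ell^2hb^2/d^2+d)=O(\ell^{-7})\qquad(|x|\le\theta b).$$

The remainder grows at most linearly outside this interval, so its Gaussian $L^2$ norm is also $O(\ell^{-7})$. Since $\mathbb Ef_e(Z)=0$, we get $a=O(\ell^{-7})$. Assumption 1 for $e=0$, and (6) for $e=1$, give $|\beta|=\rho+O(\ell^{-7})$. Finally $b\ell^{-7}=o(\ell^{-6})$, so the model is $\theta$-flat.

*The displacement bound.* Reflect the variables so that both means increase. This preserves flatness. Let $x_e\in[0,\theta b_e]$ with $x_0+x_1\le A$. Combining $B=f(A-x_1)-f_1(-x_1)$ with the Lipschitz bound on $[x_0,A-x_1]$ gives

$$B\le\beta_0x_0+\beta_1x_1+\lambda(A-x_0-x_1)+2\ell_1^{-6}. \tag{7}$$

Using $\beta_e\le\rho$ and maximizing $x_0+x_1$ proves (3). □

### A.3 Proofs for Section 4.3

Write the formulas in Theorem 1(ii)–(iii) as $z_\gamma^2N(\Delta)$. Since $R_\Delta(n,n)$ is nonincreasing in $n$, it suffices for these parts to prove

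$$R_\Delta(n,n)\to\bar\Phi(z)\quad\text{whenever } n\sim z^2N(\Delta),\ z>0.$$

By Lemma 3 and a union bound, a rule applied after a silent screen needs to be analyzed only on flat models, without conditioning on silence.

**Proof of Theorem 1(i), upper bound.** Compute plug-in displacements $\tilde A,\tilde B$ from the full samples. If the smaller is below $\tau/2$, name its variable as the cause. Otherwise name the more displaced variable.

Let $\epsilon=(1-\lambda)/5$. Each observed variable is a $\sqrt2$-Lipschitz function of standard normals. At the stated sample size, sub-Gaussian and Bernstein bounds give the following with probability $1-\gamma$: both mean differences have error at most $\epsilon\tau$, and both IC sample standard deviations lie in $[1-\epsilon,1+\epsilon]$.

Under an effect shift, $\tilde A\le\tau/4$ and $\tilde B\ge2\tau/3$. Under a cause shift, both are at least $2\tau/3$, and

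$$\tilde B/\tilde A\le\lambda(1+\epsilon)^2/(1-\epsilon)^2<1.$$

The rule is correct in both cases. □

**Proof of Theorem 1(ii), upper bound.** Put $\eta=2(1-\rho)b/\Delta$. Since $b\sim2\sqrt{\log\Delta}$, we have $\sqrt n\,\eta/\sigma\to z$. After a silent screen, name $X$ as the cause if $\tilde A>\tilde B$, and $Y$ otherwise.

Consider a $\theta$-flat model. The absolute sample mean differences $D_X,D_Y$ have errors $O_P(n^{-1/2})$. By (3) and $\tau\le A\le\Delta$,

$$D_Y/D_X\le1-\theta\eta(1-o_P(1)).$$

An error requires $\tilde s_Y/\tilde s_X\le D_Y/D_X$, where $\tilde s_X,\tilde s_Y$ are the IC sample standard deviations. Along any sequence of flat models, $f(Z)-\beta_0Z\to0$ in every $L^p$ with $p<\infty$. So $\operatorname{Var}_0(Y^2-X^2)\to4\sigma^2$, and Lyapunov's theorem gives

$$\sqrt n\left(\frac{\tilde s_Y}{\tilde s_X}-1\right)=\frac1{2\sqrt n}\sum_{\rm IC}(Y_i^2-X_i^2)+o_P(1)\ \Rightarrow\ \mathcal N(0,\sigma^2).$$

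The error probability is at most $\bar\Phi(\theta z)+o(1)$. The rule does not depend on $\theta$, so let $\theta\uparrow1$. □

**Proof of Theorem 1(i)–(ii), lower bounds.** Let $1<\omega<1/\sigma$ and $\beta=\sqrt{1-\sigma^2\omega^2}$. Set $F(x)=\rho\omega x$ for $x\le a$ and $F(x)=\Delta+\beta(x-\Delta)$ for $x\ge\Delta-a$, and interpolate linearly. The middle slope is

$$1+\frac{a(2-\rho\omega-\beta)}{\Delta-2a}. \tag{8}$$

As in (5), $s=\omega+O(\bar\Phi(a))$. Suppose $n\bar\Phi(a)\to0$. The argument of Lemma 2 then places the sample within $o(1)$ of two Gaussian samples:

- The IC sample has mean zero, standard deviations $(1,\omega)$ and correlation $\rho$.
- The OOC sample has mean $(\Delta,\Delta)$, unit variances and correlation $\beta$.

The second law is invariant under exchange, so only the first distinguishes the mirror pair. Its log-likelihood ratio against its mirror image is

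$$\frac{1-\omega^{-2}}{2\sigma^2}\sum_{\rm IC}(Y_i^2-X_i^2). \tag{9}$$

We have $B=\Delta/s+O(1)$. Once $\operatorname{Lip}(F)\le\lambda s$ is checked, Lemma 1 therefore gives a margin of order $\Delta$.

For (ii), take $a=b$ and $\omega=1+\eta+1/\Delta$. Then (8) equals $1+\eta+O(b^2/\Delta^2)$, while $s=\omega+o(1/n)$. The outer slopes tend to $\rho$. Hence $\operatorname{Lip}(F)\le s$ for large $\Delta$. The optimal test uses the sign of (9). The variables $Y_i^2-X_i^2$ have mean $\omega^2-1\sim2\eta$ and variance tending to $4\sigma^2$, so its error tends to $\bar\Phi(z)$.

For (i), fix $n$ and $\omega\in(1/\lambda,1/\sigma)$, and take $a=\sqrt\Delta$. The three slopes tend to $\rho\omega$, $1$ and $\beta$, all below $\lambda\omega$. The mean of (9) is $n(\omega-\omega^{-1})^2/(2\sigma^2)$. By Pinsker's inequality, $\liminf R_\Delta(n,n)>\gamma$ whenever

$$\sqrt n\,(\omega-\omega^{-1})<2\sigma(1-2\gamma).$$

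Let $\omega\downarrow1/\lambda$ and use $1-\lambda^2\le2(1-\lambda)$. □

For part (iii), put $r=\kappa\Delta/2$ and $\psi=2\varphi(r)/r^3$. The condition $n\sim z^2N(\Delta)$ becomes

$$n\alpha^2\psi/\sigma^2\to z^2. \tag{10}$$

In particular, $b\sim r$ and $\ell\asymp r^2$.

**Lemma 4 (Gaussian tail sums).** *Let $(Z_i,G_i)$, $i\le m$, be independent standard normal pairs with correlation $\rho$, where $m\asymp r^3/\varphi(r)$ and $r\to\infty$. Let $a=r+O(1/r)$, and let $0\le w(x)\le(x-a)_+$, with equality on the right for $x\le a+1$. Let $\bar a,\bar w$ satisfy the same conditions. Then for each fixed integer $j\ge1$,*

$$\mathbb Ew(Z)^j\sim j!\,\exp\{r(r-a)\}\frac{\varphi(r)}{r^{j+1}},\qquad \frac{\sum_i w(Z_i)^j}{m\,\mathbb Ew(Z)^j}\xrightarrow{P}1 .$$

*Moreover, the sums*

$$\frac{\sum_i w(Z_i)(G_i-\rho Z_i)}{\sigma\sqrt{m\mathbb Ew(Z)^2}},\qquad \frac{\sum_i\bar w(G_i)(Z_i-\rho G_i)}{\sigma\sqrt{m\mathbb E\bar w(Z)^2}}$$

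*converge jointly to independent standard normals.*

*Proof.* The moment formula follows by substituting $x=a+y/a$ and applying dominated convergence. It shows that the displayed ratio has variance $O(r^{-2})$.

Each of the last two sums has mean zero, variance one, and a denominator of order one. The fourth moments of its summands total $O(r^{-2})$. For any $p>1$, Hölder's inequality bounds their covariance in absolute value by

$$C_p\,m\,\mathbb P(Z>r-1,\ G>r-1)^{1/p}\le C_p\,m\exp\left\{-\frac{(r-1)^2}{p(1+\rho)}\right\}.$$

This tends to zero if $p(1+\rho)<2$. Lyapunov's theorem completes the proof. □

**Proof of Theorem 1(iii), lower bound.** Use (1) with $a_0=a_1=r$. Replacing $s$ by one costs $O(\sqrt n\,\bar\Phi(r))=o(1)$ in total variation.

Map each OOC point to $(\Delta-X,\Delta-Y)$. This map commutes with exchanging the variables. Since $F(\Delta-x)=\Delta-F(x)$, all $2n$ points now have the IC distribution. Let $Q$ be the law of $2n$ standard normal pairs with correlation $\rho$. The likelihood ratio $L$ of our sample relative to $Q$ satisfies

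$$\log L=\sigma^{-2}\sum_i\big\{H(X_i)(Y_i-\rho X_i)-H(X_i)^2/2\big\}.$$

The ratio $L'$ of the mirror model is obtained by exchange. Apply Lemma 4 with $w=\bar w=H/\alpha$. By (10), under $Q$ the two log-likelihood ratios converge to independent $\mathcal N(-z^2,2z^2)$ variables.

These limits are the log-likelihood ratios of $\mathcal N((\sqrt2z,0),I)$ and $\mathcal N((0,\sqrt2z),I)$ relative to $\mathcal N(0,I)$. The two means are $2z$ apart. Fatou's lemma therefore gives

$$\liminf(1-\mathrm{TV})=\liminf\mathbb E_Q\min\{L,L'\}\ge2\bar\Phi(z).\qquad\square$$

**Proof of Theorem 1(iii), upper bound.** Choose $\theta<1$ close enough to one that

$$\frac{\lambda\theta}{\alpha}>2-\theta,\qquad 2\theta-1>\kappa,\qquad 10\lambda(1-\theta)\le1-\rho,\qquad \theta^2+\frac{(1-\rho)^2}{9\sigma^2}>1. \tag{11}$$

*Step 1: the rule after a silent screen.* Reflect the variables so that both pilot means increase from IC to OOC. Define

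$$r_X=\frac{\lambda A-B}{2\alpha},\qquad r_Y=\frac{\lambda B-A}{2\alpha},$$

and let $\hat r_X,\hat r_Y$ be their pilot estimates. Call $X$ *admissible* if

$$\hat A\le\Delta+\ell^{-5}\qquad\text{and}\qquad \hat r_X\ge\min\{\hat A/2,\theta b\}-\ell^{-5}.$$

Define admissibility of $Y$ symmetrically. If exactly one variable is admissible, name it as the cause.

Otherwise, negate $(U,V)$ in the OOC sample and put $k=(\hat r_X-\hat r_Y)/2$. Let $n'\sim n$ be the number of non-pilot points per regime. If $k>1/r$, set $w_X=0$ and $S_X=T_X=0$. If $k\le1/r$, set

$$a_X=r+\max\{k,-1/r\},\qquad w_X(x)=\big(\min\{x-a_X,\ a_X+2-x\}\big)_+,$$

$$S_X=2n'\,\mathbb Ew_X(Z)^2,\qquad T_X=n'\,\mathbb Ew_X(Z)\sum_{e=0}^1\frac{\sum_{i\in e}w_X(U_i)(V_i-\rho U_i)}{\sum_{i\in e}w_X(U_i)}.$$

Here the inner sums run over regime $e$, expectations treat the pilot as fixed, and $0/0=0$. Define $w_Y,S_Y,T_Y$ by exchanging $U$ and $V$ and replacing $k$ by $-k$. Answer $X\to Y$ if

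$$T_X-T_Y>\alpha(S_X-S_Y)/2,$$

and $Y\to X$ otherwise.

If $|k|\le1/r$, Lemma 4 gives $S_X+S_Y\sim4n\psi\cosh(rk)$. If $|k|>1/r$, it gives $S_X+S_Y\sim2n\psi\exp(1)$. In both cases $S_X+S_Y=O(1)$ and

$$S_X+S_Y\ge(4-o(1))\,n\psi. \tag{12}$$

*Step 2: geometry.* Take any sequence of $\theta$-flat models and any pilots in the pilot event. The pilot reflections are then correct. The estimates of $A,B,r_X,r_Y$ have errors $O(\Delta n^{-1/5})=o(\ell^{-6})$. By (3), $X$ is admissible, so we may assume that $Y$ is too.

We claim that $\min\{A,B\}>2\theta b$. Suppose instead that $A\le B$ and $A\le2\theta b$. Admissibility of $X$ gives $B\le\rho A+o(1)$, which contradicts $B\ge A\ge\tau_0$. The case $B\le A$ is symmetric. Consequently

$$r_X,r_Y\ge\theta b-o(1),\qquad r_X+r_Y=\frac{\kappa(A+B)}2\le2r+O(\ell^{-5}). \tag{13}$$

We draw three consequences.

- *Both slopes equal $\rho$.* Otherwise (7) with $x_0=x_1=\theta b$ gives $r_X\ge\lambda\theta b/\alpha-o(1)$. But (13) gives $r_X\le(2-\theta+o(1))b$, contradicting (11).
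- *Eventually $A/2\ge r+3$.* Indeed, (13) and $B\le\Delta+o(1)$ give $A\ge(2\theta-1-o(1))\Delta$, and $2\theta-1>\kappa$.
- *If $w_X\ne0$, then $r_X\le a_X+O(\ell^{-5})$.* This follows from (13) and the definition of $k$.

*Step 3: Gaussian coupling.* The exactly standardized versions of $(U,V)$ can be written as $(Z,W)$, where

$$W=G+q_e(Z),\qquad G=\rho Z+\sigma\xi,$$

$$q_0(x)=f_0(x)-\rho x,\qquad q_1(x)=-f_1(-x)-\rho x.$$

Each $q_e$ is $2\lambda$-Lipschitz and is at most $\ell^{-6}$ in absolute value on $[-\theta b,\theta b]$. With probability $1-o(1)$, every point has $|Z|\le(2-\theta)b$ and $|\xi|\le2b$. By (11), every point then satisfies

$$|\rho Z|+|q_e(Z)|\le\{\rho+5\lambda(1-\theta)\}b+1\le(1+\rho)b/2+1.$$

A point with $\max\{W,G\}\ge r-1$ must therefore have $\sigma\xi\ge(1-\rho)b/3$. The probability that a given point has both this property and $|Z|>\theta b$ is at most

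$$2n^{-\theta^2-(1-\rho)^2/(9\sigma^2)}=o(1/n).$$

Thus, with probability $1-o(1)$, every point with $\max\{W,G\}\ge r-1$ has $|W-G|\le\ell^{-6}$.

Replace $(U,V)$ by $(Z,W)$ in $T_X$ and by $(Z,G)$ in $T_Y$. Any point contributing before or after the replacement has $Z\ge r-2/r$ or $G\ge r-2/r$. There are $O_P(r^2)$ such points. Their coordinates are $O(r)$ and move by $O(\ell^{-6})$. Each numerator and denominator therefore changes by $O_P(r^3\ell^{-6})=O_P(r^{-9})$.

For a nonzero weight $w$, Lemma 4 shows that the new denominators equal $(1+o_P(1))n'\mathbb Ew(Z)$, which is of order $r$. The ratios are $O(r)$. So $T_X$ and $T_Y$ change by $o_P(1)$.

*Step 4: the signal.* We have $q_e'\le\alpha$ almost everywhere, and

$$q_0(A/2)+q_1(A/2)=B-\rho A=\alpha(A-2r_X).$$

By Step 2, the support of $w_X$ lies below $A/2$. Any $x_0,x_1$ in that support therefore satisfy

$$q_0(x_0)+q_1(x_1)\ge\alpha(x_0+x_1-2r_X)\ge\alpha\{w_X(x_0)+w_X(x_1)\}-O(\ell^{-5}).$$

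Average this inequality with the normalized weights of the two regimes, and multiply by $n'\mathbb Ew_X(Z)$. By Lemma 4, the terms $q_e$ contribute at least $\alpha S_X-o_P(1)$ to $T_X$. The remaining numerators are $O_P(1)$, so

$$T_X-T_Y\ge\alpha S_X+\sum_iw_X(Z_i)(G_i-\rho Z_i)-\sum_iw_Y(G_i)(Z_i-\rho G_i)-o_P(1),$$

with sums over both regimes. This also holds when one of the weights is zero.

By Lemma 4, the difference of the two sums, divided by $\sigma\sqrt{S_X+S_Y}$, converges to a standard normal. By (10) and (12), the error probability is at most

$$\bar\Phi\!\left(\frac{\alpha\sqrt{S_X+S_Y}}{2\sigma}\right)+o(1)\le\bar\Phi(z)+o(1).$$

The sequences of models and pilots were arbitrary, so the bound is uniform. □

### A.4 Proofs for Section 4.4

**Proof of Theorem 2.** If $b_0+b_1\le\kappa\Delta$, choose $a_e\ge b_e$ with $a_0+a_1=\kappa\Delta$. Since $n_e\bar\Phi(b_e)\le1/b_e$, the bound (2) tends to zero. A fair coin gives the matching upper bound $1/2$.

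In the other case, choose $\theta<1$ with $\kappa':=\min\{1,\theta(1+\epsilon)\kappa\}>\kappa$. For a $\theta$-flat model, (3) and $A\le\Delta$ give

$$B\le\{1-\alpha(\kappa'-\kappa)\}A+o(1).$$

Since $A\ge\tau_0$, we have $\hat A>\hat B$ on the pilot event. The screen followed by this comparison has error $o(1)$. □

**Proof of Corollary 1.** (a) Since $|f|\le2\lambda$ on $[-1,1]$, the IC density of $Y$ satisfies $p_Y(y)\ge c\exp(-Cy^2)$. Jensen's inequality gives

$$\exp\{g(y)^2/4\}\le\mathbb E_0[\exp(X^2/4)\mid Y=y]\le C/p_Y(y),$$

so $|g(y)|=O(1+|y|)$. The van Trees inequality gives $\operatorname{Var}_0(X-g(Y))\ge(1+\lambda^2/\sigma^2)^{-1}$. Each standardized coordinate is thus bounded in absolute value by $C(\Delta+|Z|+|\xi|)$, and $\sigma_0=O(\Delta)$.

Take the pair of Lemma 2 with $a_0=a_1$. Its total variation distance tends to zero, so no rule has error at most $\gamma$ on both members. Hence (4) fails. Since their common margin is at least $c\Delta$, we obtain $4\varepsilon_{\rm fit}\ge c\Delta-o(1)$.

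(b) Put $a=(\lambda\rho-1)\Delta/(2\alpha)$, which is less than $\rho\Delta/2$. Consider the reversed model

$$Y=Z+e\rho\Delta,\qquad X=F(Y)+\sigma s\xi,\qquad F(y)=\rho y+\alpha\big(\min\{y,\rho\Delta-a\}-a\big)_+,$$

with $s=\operatorname{sd}(F(Z))/\rho$. Here $F(\rho\Delta)=\Delta$ and $n\bar\Phi(a)\to0$. The proof of Lemma 2 shows that this model lies in $\mathcal M_\Delta$ for large $\Delta$. It also shows that its sample is within $o(1)$ of two Gaussian samples with unit variances, correlation $\rho$, and means $(0,0)$ and $(\Delta,\rho\Delta)$. That is the sample distribution of the linear model $X\to Y$ with cause shift $\Delta$. □
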